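\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\begin{document}
\title[Uniform Berry-Ess\'een bounds for fBm-OU processes]{Berry-Ess\'een Bounds with Relative Error and Absolute Constants for the Parameter Estimation of Fractional Ornstein-Uhlenbeck Processes}
\author{Claude}
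\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\hat\theta_T$ be the least squares estimator of the drift $\theta$ of a fractional Ornstein-Uhlenbeck process. For $H\in(0,\frac12)$, the Berry-Ess\'een bound of Chen and Li 2018 was improved to $C_{\theta,H}/\sqrt T$ by Chen and Gu 2022. We prove a bound which controls the relative error on every Borel set of probability at least $e^{-c\theta T}$, and whose constants depend on none of $\theta$, $T$ and $H\in(0,\frac12]$. The approximating law is a Gaussian law convolved with an exponential one. The exponential term cannot be omitted: uniformly in $H\in(0,\frac34)$, the Kolmogorov and total variation distances to the Gaussian limit are of exact order $\min\{1,(\theta T)^{-1/2}+(H^2\theta T)^{-1}+(\theta T)^{4H-3}\}$. The main step is to separate two boundary eigenvalues from the rest of the spectrum of a Gaussian quadratic form.
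\end{abstract}
\maketitle

\section{Introduction}\label{sec intro}
Consider the one-dimensional Langevin equation
\begin{equation}\label{fOU}
\dif X_t=-\theta X_t\,\dif t+\dif B^H_t,\qquad X_0=0,\qquad 0\le t\le T,
\end{equation}
in which $B^H$ is a fractional Brownian motion with Hurst parameter $H$ and the drift $\theta>0$ is to be estimated.

The maximum likelihood estimator was studied by Kleptsyna and Le Breton 2002, and its sharp large deviations by Bercu, Coutin, and Savy 2011. Hu and Nualart 2010 introduced the least squares estimator
\begin{equation}\label{lse}
\hat\theta_T=\theta-\frac{\int_0^TX_t\,\dif B_t^H}{\int_0^TX_t^2\,\dif t},
\end{equation}
whose numerator is an (extended) divergence integral. By that paper and Hu, Nualart, and Zhou 2019, for fixed $\theta$ and $H\in(0,\frac34)$ the variable
\begin{equation}\label{FT}
F_T=\sqrt{\frac{T}{\theta\sigma_H^2}}\,(\hat\theta_T-\theta),\qquad
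\sigma_H^2=\frac4\pi\sin^2(\pi H)\,\Gamma\big(\tfrac32-2H\big)\Gamma\big(\tfrac12+2H\big),
\end{equation}
converges in law to a standard Gaussian variable $Z$. (The reflection formula turns the expressions for $\sigma_H^2$ in those papers into the one above.) For $H\ne\frac12$ the divergence integral involves $\theta$, so \eqref{lse} is a theoretical benchmark rather than a statistic. For estimators built from discrete data, see Es-Sebaiy 2013 and Es-Sebaiy and Chen 2026.

Write $\dK$ and $\dTV$ for the Kolmogorov and total variation distances. When $H=\frac12$, $\dK(F_T,Z)$ is of exact order $T^{-1/2}$ (Kim and Park 2017a). Upper bounds for $H\in[\frac12,\frac34]$ were derived by Chen, Kuang, and Li 2018 from an inequality of Kim and Park 2017b. For $H\in(0,\frac12)$, Chen and Li 2018 proved that
\begin{equation}\label{CL}
\dK(F_T,Z)\le C_{\theta,H}\,T^{-((1-2H)\wedge\frac12)}
\end{equation}
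for large $T$, and Chen and Gu 2022 obtained the conjectured bound $C_{\theta,H}T^{-1/2}$. Jiang, Liu, and Wang 2019 proved Berry-Ess\'een bounds and Cram\'er-type moderate deviations for self-normalized drift estimators. Tudor and Yoshida 2024 gave an asymptotic expansion for the related moment estimator when $H\in(\frac12,\frac34)$. In all these results $H$ is fixed.

A bound $C_{\theta,H}T^{-1/2}$ leaves two questions open. It says little about events of probability below $T^{-1/2}$. It also does not say how large $T$ must be when $H$ is small, which is the case of interest in volatility modelling (Gatheral, Jaisson, and Rosenbaum 2018). We answer both questions with one estimate. Let $V$ be an exponential variable of mean one, independent of $Z$, and put
\begin{equation}\label{star}
\tau=\theta T,\qquad \theta_T^*=\theta+\sigma_H\sqrt{\frac\theta T}\,Z+\frac{1-V}{T}.
\end{equation}

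\begin{thm}\label{main thm}
There are absolute constants $c,C>0$ with the following property. Let $H\in(0,\frac12]$, $\theta>0$, $T>0$ and $1\le\ell\le c\tau$. Every Borel set $A\subset\Rnum$ with $P(\theta_T^*\in A)\ge e^{-\ell}$ satisfies
\begin{equation}\label{main ineq}
\abs{\log\frac{P(\hat\theta_T\in A)}{P(\theta_T^*\in A)}}\le C\,\frac{\ell^{3/2}}{\sqrt{\theta T}}.
\end{equation}
In particular, $\dTV(\hat\theta_T,\theta_T^*)\le C/\sqrt{\theta T}$ for all $H\in(0,\frac12]$ and all $\theta,T>0$.
\end{thm}

The next two theorems treat the purely Gaussian approximation on the whole range $H\in(0,\frac34)$. For $\tau\ge1$ set
\begin{equation}\label{n omega}
n=\min\{H^2\tau,\ \tau^{3-4H}\},\qquad \omega=\frac1{\sqrt\tau}\Big(1+\int_1^\tau t^{6H-5}\,\dif t\Big).
\end{equation}
When $H\le\frac12$, we have $n=H^2\tau$ and $\omega\le2/\sqrt\tau$.

\begin{thm}\label{thm gauss}
There are absolute constants $c,C>0$ such that, for $H\in(0,\frac34)$, $\tau\ge1$, $1\le\ell\le cn$ and every Borel set $A$ with $P(Z\in A)\ge e^{-\ell}$,
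\begin{equation*}
\abs{\log\frac{P(F_T\in A)}{P(Z\in A)}}\le C\Big(\omega\,\ell^{3/2}+\frac\ell n\Big).
\end{equation*}
\end{thm}

\begin{thm}\label{thm exact}
There are absolute constants $c,C>0$ such that, for $H\in(0,\frac34)$ and $\tau\ge C$,
\begin{equation*}
c\,\Delta\le\dK(F_T,Z)\le\dTV(F_T,Z)\le C\Delta,\qquad
\Delta=\min\Big\{1,\ \frac1{\sqrt\tau}+\frac1{H^2\tau}+\frac1{\tau^{3-4H}}\Big\}.
\end{equation*}
\end{thm}

The power $\ell^{3/2}$ cannot be lowered, as the following limit shows.

\begin{prop}\label{prop sharp}
Fix $H\in(0,\frac12]$ and $y>0$. Then
\begin{equation*}
\lim_{\tau\to\infty}\log\frac{P(F_T\le-y\tau^{1/6})}{P(Z\le-y\tau^{1/6})}=b_Hy^3,\qquad
b_H=\frac{8\sin^3(\pi H)\Gamma(2-3H)\Gamma(1+3H)}{3\pi\sigma_H^3}-\sigma_H,
\end{equation*}
and $b_H=0$ for at most finitely many $H\in(0,\frac12]$.
\end{prop}

Section~\ref{sec prelim} contains the tools and the idea of the argument. Theorem~\ref{main thm} is proved in Section~\ref{sec main}, and the other three statements in Section~\ref{sec gauss}.

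Here are some consequences. For $H\le\frac12$, Theorem~\ref{thm exact} gives $\dTV(F_T,Z)\le C/(H\sqrt{\theta T})$, which contains \eqref{CL} and the bound of Chen and Gu. The factor $1/H$ is best possible in a bound valid for all $T$, as the choice $\tau=H^{-2}$ shows. Taking half-lines in Theorem~\ref{thm gauss} gives, for $H\le\frac12$,
\[
\abs{\log\frac{P(\pm F_T\ge z)}{P(Z\ge z)}}\le C\Big(\frac{1+z^3}{\sqrt{\theta T}}+\frac{1+z^2}{H^2\theta T}\Big),\qquad 1\le 1+z\le cH\sqrt{\theta T}.
\]

Now let $H$ and $\theta$ vary with $T$, with $\tau\to\infty$. By Theorem~\ref{thm exact}, $F_T$ converges in law to $Z$ \emph{if and only if} $H^2\tau\to\infty$ and $(3-4H)\log\tau\to\infty$. If instead $H^2\tau\to\lambda\in[0,\infty)$, then $\sigma_H\sim\sqrt2\,\pi H$, and Theorem~\ref{main thm} yields a faster rate and a non-Gaussian limit:
\[
T(\hat\theta_T-\theta)\longrightarrow\pi\sqrt{2\lambda}\,Z+1-V\qquad\text{in total variation}.
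\]

Below, $c$ and $C$ are positive \emph{absolute} constants which may change at each occurrence; we do not compute their values. The constants in $O(\cdot)$ and $\asymp$ are absolute, and ``large'' or ``small'' means beyond an absolute threshold. The density and the distribution function of $Z$ are $\varphi$ and $\Phi$.

\section{Preliminary}\label{sec prelim}
By self-similarity, $\theta^HX_{t/\theta}$ solves \eqref{fOU} with drift $1$ on $[0,\tau]$. So the laws of $\hat\theta_T/\theta$, $\theta_T^*/\theta$ and $F_T$ depend on $(\theta,T)$ only through $\tau$. From now on,
\[
\theta=1,\qquad \tau=T\ge2,\qquad 0<H<\tfrac34,\qquad s=\sigma_H\sqrt T.
\]
Put $\bar X_t=X_t/\sqrt{H\Gamma(2H)}$. Then $\bar X_t=Y_t-e^{-t}Y_0$, where $Y$ is the stationary solution normalized to have variance one. Its covariance function is (Cheridito, Kawaguchi, and Maejima 2003)
\begin{equation}\label{rho}
\rho(t)=\frac1{2\pi}\int_\Rnum e^{it\xi}f(\xi)\,\dif\xi,\qquad f(\xi)=2\sin(\pi H)\frac{|\xi|^{1-2H}}{1+\xi^2}.
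\end{equation}
Plancherel's identity and a beta integral give
\begin{equation}\label{sigma}
2\int_\Rnum\rho^2=\frac1\pi\int_\Rnum f^2=\sigma_H^2\asymp\frac{H^2}{3-4H}.
\end{equation}

As in Hu, Nualart, and Zhou 2019 and Chen and Li 2018, the numerator in \eqref{lse} is the double Wiener-It\^o integral of $\frac12e^{-|u-v|}\mathbf 1_{[0,T]^2}(u,v)$. This kernel equals $\int_0^Tk_t\otimes k_t\,\dif t+\frac12k_T\otimes k_T$, where $k_t(u)=e^{u-t}\mathbf 1_{[0,t]}(u)$. The double integral of $k_t\otimes k_t$ is $X_t^2-\E X_t^2$. Therefore
\begin{equation*}
\hat\theta_T=\frac{m-J}{S},\qquad S=\int_0^T\bar X_t^2\,\dif t,\quad J=\tfrac12\bar X_T^2,\quad m=\E(S+J).
\end{equation*}
For $\kappa>0$ let $Q_\kappa=\kappa S+J$. Then
\begin{equation}\label{event}
\{\hat\theta_T\le\kappa\}=\{Q_\kappa\ge m\},\qquad m-\E Q_\kappa=(1-\kappa)\E S.
\end{equation}
This way of removing the denominator is standard in large deviation theory; see Florens-Landais and Pham 1999 and Bercu, Coutin, and Savy 2011.

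The variable $Q_\kappa$ is the squared norm of the Gaussian vector $G_\kappa=(\sqrt\kappa\,\bar X,\bar X_T/\sqrt2)$ in $L^2[0,T]\oplus\Rnum$. Let $\Sigma_\kappa$ be its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then
\[
Q_\kappa=\sum_{j\ge1}\lambda_j\zeta_j^2
\]
with independent standard Gaussian $\zeta_j$. Infinitely many $\lambda_j$ are positive, because $f>0$ a.e.\ and $\bar X-Y$ has rank one. So $Q_\kappa$ has a continuous density $q_\kappa$. For operators, $\norm{\cdot}$ is the operator norm and $\norm\cdot_p$ the Schatten norm.

The first lemma is a quantitative form of the formula of Geary 1944 for the density of a ratio.

\begin{lem}\label{lem ratio}
The estimator $\hat\theta_T$ has a continuous density $\hat p$ on $(0,\infty)$. Suppose that $q_\kappa(m)>0$, and that $M$ bounds the density of every sum $\sum\lambda_j'\zeta_j^2$ with $\lambda_j\le\lambda_j'\le2\lambda_j$. Then
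\[
\hat p(\kappa)=\frac{m-\bar J}{\kappa}\,q_\kappa(m),\qquad\text{where}\quad0\le\bar J\le C\Big(1+\log\frac M{q_\kappa(m)}\Big).
\]
\end{lem}
\begin{proof}
Both $S$ and $J$ are nonnegative quadratic forms in the $\zeta_j$. In $\E[Se^{iuQ_\kappa}]$ the off-diagonal terms vanish by symmetry, and $\E[\zeta_j^2e^{iuQ_\kappa}]=(1-2iu\lambda_j)^{-1}\E e^{iuQ_\kappa}$. Hence
\[
\abs{\E[Se^{iuQ_\kappa}]}\le\E S\,\prod_j(1+4\lambda_j^2u^2)^{-1/4},
\]
and likewise for $J$. The right side is integrable in $u$, locally uniformly in $\kappa$. So the measures $\E[S;Q_\kappa\in\cdot\,]$ and $\E[J;Q_\kappa\in\cdot\,]$ have continuous densities $q^S$ and $q^J$, and the inversion formula
\[
P(\hat\theta_T\le\kappa)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\E e^{iu(Q_\kappa-m)}\,\frac{\dif u}u
\]
may be differentiated in $\kappa$. This gives $\hat p(\kappa)=q^S(m)$. Since $\kappa q^S(m)+q^J(m)=mq_\kappa(m)$, the identity holds with $\bar J=q^J(m)/q_\kappa(m)$.

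Write $J=(\E J)\zeta^2$ with $\zeta$ standard Gaussian, and note that $\E J\le2$. For every $y$,
\[
J\le y+8e^{(J-y)/8}\le y+8e^{-y/8}e^{\zeta^2/4}.
\]
Under the probability $2^{-1/2}e^{\zeta^2/4}\,\dif P$, the variance of $\zeta$ is doubled and the part of $G_\kappa$ independent of $\zeta$ is unchanged. The covariance of $G_\kappa$ then lies between $\Sigma_\kappa$ and $2\Sigma_\kappa$, so the density of $Q_\kappa$ is at most $M$. Thus $q^J(m)\le yq_\kappa(m)+8\sqrt2\,e^{-y/8}M$. Take $y=8\log(M/q_\kappa(m))$.
\end{proof}

The second lemma is a local Cram\'er theorem. We prove it by the classical tilting method of Daniels 1954 and Richter 1957, in order to have absolute constants.

\begin{lem}\label{lem chi}
Let $N=\sum a_j(\zeta_j^2-1)$, where $2\sum a_j^2=1$ and $0\le a_j\le\varepsilon$ with $\varepsilon$ small. Put $\beta=\sum a_j^3\le\varepsilon/2$. Then $N$ has a continuous density $p$, and:
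\begin{itemize}
\item[(a)] $\log(p(x)/\varphi(x))=\frac43\beta x^3+O\big(\beta(1+|x|+\varepsilon x^4)\big)=O\big(\beta(1+|x|^3)\big)$ for $|x|\le\frac1{9\varepsilon}$;
\item[(b)] $p(x)\le C\exp\big(-\frac18\min\{x^2,|x|/\varepsilon\}\big)$ for all $x$, and $P(|N|\ge y)\le Ce^{-y^2/8}$ for $1\le y\le1/\varepsilon$;
\item[(c)] $\dK(N,Z)\le C\beta$ and $P(N\le0)\ge\frac12+c\beta$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\phi(u)=\E e^{iuN}$, and assume at first only that $a_j\le\frac18$. Concavity of the logarithm gives
\[
e^{-u^2/2}\le|\phi(u)|=\prod_j(1+4a_j^2u^2)^{-1/4}\le(1+u^2/16)^{-8}.
\]
Since $|\log(1-iy)+iy-y^2/2|\le|y|^3/3$ for real $y$, we have $|\phi(u)-e^{-u^2/2}|\le\frac43\beta|u|^3|\phi(u)|$. Fourier inversion yields
\begin{equation}\label{llt}
\sup_x|p(x)-\varphi(x)|+\dK(N,Z)\le C\beta.
\end{equation}
Moreover $\phi=|\phi|e^{-i\vartheta}$ with $\vartheta(u)=\frac12\sum(2a_ju-\arctan2a_ju)$. Here $0\le\vartheta(u)\le\frac43\beta u^3$ for $u\ge0$, and $\vartheta(u)\ge c\beta u^3$ on $[0,1]$. As $\sin\vartheta\ge\vartheta-\vartheta^2$,
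\[
P(N\le0)-\frac12=\frac1\pi\int_0^\infty|\phi(u)|\sin\vartheta(u)\,\frac{\dif u}u\ge c\beta-C\beta^2.
\]
This proves (c).

For $|t|\le1/(4\varepsilon)$ let $K(t)=\log\E e^{tN}=\sum_j\sum_{k\ge2}(2a_jt)^k/(2k)$. Then $\frac49\le K''\le4$, and
\[
K(t)=\tfrac12t^2+\tfrac43\beta t^3+O(\beta\varepsilon t^4),\qquad K'(t)=t+O(\beta t^2),\qquad K''(t)=1+O(\beta|t|).
\]
Under $e^{tN-K(t)}\,\dif P$ the $\zeta_j$ are independent with variances $(1-2a_jt)^{-1}$. So $(N-K'(t))/\sqrt{K''(t)}$ has the same form as $N$, with coefficients at most $3a_j$. By \eqref{llt}, the tilted density $p_t(x)=e^{tx-K(t)}p(x)$ satisfies
\[
\sup p_t\le C,\qquad p_t(K'(t))=(2\pi K''(t))^{-1/2}(1+O(\beta)).
\]
The first bound gives $p(x)\le Ce^{2t^2-tx}$. Choosing $t=\frac14\operatorname{sgn}(x)\min\{|x|,1/\varepsilon\}$ proves the density bound in (b), and the tail bound follows by integration.

If $|x|\le1/(9\varepsilon)$, then $K'(t)=x$ has a solution with $|t|\le\frac94|x|$, and $t-x=O(\beta x^2)$. Hence $K(t)-tx=-\frac12x^2+\frac43\beta x^3+O(\beta\varepsilon x^4)$. Now (a) follows from $p(x)=e^{K(t)-tx}p_t(x)$.
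\end{proof}

The third lemma integrates a pointwise relative error without losing a logarithmic factor.

\begin{lem}\label{lem avg}
Let $\Pi$ be a probability measure and $\Pi'$ a measure on $\Rnum$, let $R\ge1$ be a Borel function, and let $D$ be a Borel set. Let $\ell\ge1$ and $h(r)=\delta_1r+\delta_2r^{3/2}$, where $\delta_1,\delta_2\ge0$ and $\delta=h(1)$ is small. Suppose that
\[
\int e^{R/2}\,\dif\Pi\le e^\ell,\qquad\Pi(D^c)+\Pi'(D^c)\le\delta,
\]
and that $\dif\Pi'=e^\psi\,\dif\Pi$ on $D$, with $|\psi|\le\min\{h(R),R/8\}$. Then $\abs{\log\Pi'(\Rnum)}\le Ch(\ell)$.
\end{lem}
\begin{proof}
Let $B=D\cap\{R\le4\ell\}$. On $D\setminus B$,
\[
|e^\psi-1|\le\delta R^{3/2}e^{R/8}\le C\delta e^{R/4}\le C\delta e^{R/2-\ell}.
\]
Hence $|\Pi'(B^c)-\Pi(B^c)|\le C\delta$. On $B$ we have $|\psi|\le8h(\ell)$. It follows that $e^{-8h(\ell)}(1-C\delta)\le\Pi'(\Rnum)\le e^{8h(\ell)}(1+C\delta)$, and $\delta\le h(\ell)$.
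\end{proof}

The idea behind Theorem~\ref{main thm} is as follows. When $H\to0$, the values of $Y$ at distinct times become independent (compare Borovkov, Mishura, Novikov, and Zhitlukhin 2017 for $B^H$). The fluctuation of $\int_0^TY_t^2\,\dif t$ is then only of order $H\sqrt T$. But $Q_1$ also contains a boundary term close to $\frac12(Y_0^2+Y_T^2)$, which stays of order one and is nearly exponential. In terms of the spectrum, $\lambda_1$ and $\lambda_2$ are near $\frac12$ and all other eigenvalues are $O(H)$. That a few eigenvalues can govern the tails of a quadratic form is known from Bercu, Gamboa, and Rouault 1997. Here we locate them up to $O(H)=O(s/\sqrt T)$, an error which the Gaussian part can absorb for every $H\le\frac12$.

\section{Proof of Theorem \ref{main thm}}\label{sec main}
The first two lemmas are stated for all $H\in(0,\frac34)$, since Section~\ref{sec gauss} also needs them. Let $\cT$ be the operator on $L^2[0,T]$ with kernel $\rho(t-u)$, extended by zero to $L^2[0,T]\oplus\Rnum$.

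\begin{lem}\label{lem toep}
For $t\ge1$,
\begin{equation}\label{rho asym}
\rho(t)=-\tfrac1\pi\Gamma(2-2H)\sin(2\pi H)\,t^{2H-2}+O(Ht^{2H-4})=O(Ht^{2H-2}).
\end{equation}
Furthermore,
\begin{gather}
\norm\cT\le CHT^{(2H-1)\vee0},\qquad cH^3T\le\norm\cT_3^3\le CH^3T^{3/2}\omega,\label{T13}\\
0\le1-2\norm\cT_2^2/s^2\le C(T^{-1/2}+T^{4H-3}).\label{T2}
\end{gather}
If $H\ge\frac58$ and $T$ is large, then
\begin{equation}\label{T2 low}
1-2\norm\cT_2^2/s^2\ge cT^{4H-3},\qquad\norm\cT_2^2\ge cT^{4H-2}\log T.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{rho}, $\rho(t)=\frac2\pi\sin(\pi H)\operatorname{Re}\int_0^\infty e^{it\xi}\xi^{1-2H}(1+\xi^2)^{-1}\dif\xi$. Move the path of integration to the ray $\arg\xi=\pi/4$. On this ray $|e^{it\xi}|=e^{-t|\xi|/\sqrt2}$ and $|(1+\xi^2)^{-1}-1|\le|\xi|^2$. The integral is therefore $\Gamma(2-2H)e^{i\pi(1-H)}t^{2H-2}+O(t^{2H-4})$, which gives \eqref{rho asym}.

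For an even integrable $g\ge0$, let $\cT(g)$ be the operator on $L^2[0,T]$ with quadratic form $k\mapsto\frac1{2\pi}\int g|\hat k|^2$. Thus $\cT=\cT(f)$. We have $0\le\cT(g)\le\sup g$ and $\tr\cT(g)=\frac T{2\pi}\int g$. Jensen's inequality, applied to each eigenfunction, gives $\tr\cT(g)^3\le\tr\cT(g^3)$. Split $f=f_1+f_2$ with $f_1=f\mathbf 1_{\{|\xi|\le1/T\}}$. Then
\[
\norm{\cT(f_1)}_1\le CHT^{2H-1},\qquad\sup f_2\le CHT^{(2H-1)\vee0},\qquad\int f_2^3\le CH^3\sqrt T\,\omega.
\]
Since $T^{6H-3}\le CT\int_{T/2}^Tt^{6H-5}\dif t\le CT^{3/2}\omega$, the upper bounds in \eqref{T13} follow. The functions $e_j=\mathbf 1_{[j-1,j]}$, $1\le j\le T$, are orthonormal, and $\langle\cT e_j,e_j\rangle\ge cH$ because $f\ge cH$ on $[1,2]$. Hence $\norm\cT_3^3\ge\sum_j\langle\cT e_j,e_j\rangle^3\ge cH^3T$.

Finally, $\norm\cT_2^2=2\int_0^T(T-t)\rho(t)^2\dif t$. By \eqref{sigma} and \eqref{rho asym},
\begin{align*}
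s^2-2\norm\cT_2^2=4\int_0^\infty(t\wedge T)\rho(t)^2\,\dif t
&\le\sigma_H^2+CH^2\Big(\int_1^Tt^{4H-3}\,\dif t+\frac{T^{4H-2}}{3-4H}\Big)\\
&\le C\sigma_H^2\big(\sqrt T+T^{4H-2}\big),
\end{align*}
where the cases $H\le\frac58$ and $H>\frac58$ are treated separately in the last step. This is \eqref{T2}. If $H\ge\frac58$, then $\rho(t)\ge ct^{2H-2}$ for $t\ge C$. So $T\int_T^\infty\rho^2\ge cs^2T^{4H-3}$ and $\norm\cT_2^2\ge cT^{4H-2}\int_C^{T/2}t^{-1}\dif t$, which proves \eqref{T2 low}.
\end{proof}

Put $r_T=\frac12(1-e^{-2T})$ and
\[
\mathbf u_1=\big(\sqrt\kappa\,e^{-\,\cdot},\,e^{-T}/\sqrt2\big),\qquad\mathbf u_2=\big(0,\,1/\sqrt2\big),\qquad\cP=\mathbf u_1\otimes\mathbf u_1+\mathbf u_2\otimes\mathbf u_2.
\]

\begin{lem}\label{lem decomp}
We have $\E S=T+r_T+O(H)$ and $m=T+O(1)$. For $\kappa\in[\frac12,2]$,
\begin{equation}\label{decomp}
\Sigma_\kappa=\kappa\cT+\cP+\cE,\qquad\norm\cE_2\le C\min\{\sigma_H,\sqrt{\log T}\}.
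\end{equation}
\end{lem}
\begin{proof}
The covariance of $\bar X$ is $\rho(t-u)+e^{-t-u}-e^{-t}\rho(u)-e^{-u}\rho(t)$. Thus $\E S=T+r_T-2\int_0^Te^{-t}\rho(t)\dif t$, and the last integral is $O(1\wedge\sigma_H)=O(H)$. Also $0\le \E J\le 2$. The blocks of $\cE$ are the kernel, the vector and the scalar
\begin{gather*}
-\kappa\big(e^{-t}\rho(u)+e^{-u}\rho(t)\big),\qquad
\sqrt{\kappa/2}\,\big(\rho(T-t)-e^{-t}\rho(T)-e^{-T}\rho(t)\big),\qquad-e^{-T}\rho(T).
\end{gather*}
So $\norm\cE_2\le C(\norm\rho_{L^2[0,T]}+|\rho(T)|)$, and it remains to use \eqref{sigma} and \eqref{rho asym}.
\end{proof}

In the rest of this section $H\le\frac12$, so that $s\asymp H\sqrt T$.

\begin{lem}\label{lem eig}
For $H\in(0,\frac12]$ and $\kappa\in[\frac12,2]$,
\begin{gather*}
|2\lambda_1-1|+|2\lambda_2-1|\le C\big(H+|\kappa-1|+e^{-T}\big),\qquad\lambda_3\le CH,\\
\Big(2\sum_{j\ge3}\lambda_j^2\Big)^{1/2}=\kappa s+O(H),\qquad m-\sum_{j\ge3}\lambda_j=1+T(1-\kappa)+O(H).
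\end{gather*}
\end{lem}
\begin{proof}
By \eqref{T13} and \eqref{decomp}, $\norm{\Sigma_\kappa-\cP}\le CH$. By Weyl's inequality, the ordered eigenvalues of $\Sigma_\kappa$ and $\cP$ differ by $O(H)$. The Gram matrix of $\mathbf u_1,\mathbf u_2$ is $\frac12I+O(|\kappa-1|+e^{-T})$, and its trace is $1+(\kappa-1)r_T$. This proves the first line and shows that $\lambda_1+\lambda_2=1+(\kappa-1)r_T+O(H)$. By \eqref{event},
\[
m-\sum_{j\ge3}\lambda_j=(1-\kappa)\E S+\lambda_1+\lambda_2=1+T(1-\kappa)+O(H),
\]
because the terms containing $r_T$ cancel.

The number $(\sum_{j\ge3}\lambda_j^2)^{1/2}$ is the Hilbert-Schmidt distance from $\Sigma_\kappa$ to the operators of rank at most two. It is at most $\norm{\Sigma_\kappa-\cP}_2\le\kappa\norm\cT_2+\norm\cE_2$. It is at least the distance from $\kappa\cT$ to the operators of rank at most four, minus $\norm\cE_2$, and hence at least $\kappa\norm\cT_2-2\kappa\norm\cT-\norm\cE_2$. So it equals $\kappa\norm\cT_2+O(H)$. Finally, \eqref{T2} gives $\sqrt2\,\norm\cT_2=s+O(H)$.
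\end{proof}

We now compare
\[
U=1+T(1-\hat\theta_T)\qquad\text{with}\qquad W=sZ+V.
\]
Note that $W$ has the law of $1+T(1-\theta_T^*)$. On the half-plane $\{(z,v):v>0\}$ let
\[
\gamma(z,v)=\varphi(z)e^{-v},\qquad R(z,v)=1+\tfrac12z^2+v .
\]
For a function $G$ on the half-plane write $[G]_w=\int_{-\infty}^{w/s}G(z,w-sz)\,\dif z$. The density of $W$ is $g(w)=[\gamma]_w$. Put $\bar s=s\vee1$ and
\[
L(w)=\inf\{R(z,v):sz+v=w\}=
\begin{cases}1+w^2/(2s^2),&w\le s^2,\\1+w-s^2/2,&w>s^2.\end{cases}
\]
For all $w$ and all $b>0$,
\begin{equation}\label{line}
|w|\le s\sqrt{2L(w)}+L(w),\qquad\big[e^{-b(|z|+v)}\big]_w\le\frac2{b\bar s},\qquad g(w)\ge\frac c{\bar s}\,e^{-2L(w)}.
\end{equation}
The first two bounds are immediate. For the third, let $sz+v=w$. The points $(z-y,v+sy)$ with $0\le y\le1/\bar s$ lie on the same line, and $R\le2R(z,v)+1$ at each of them.

\begin{lem}\label{lem local}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for $H\in(0,\frac12]$ and $T$ large. On $D=\{w:L(w)\le c_0T\}$ the density $p_U$ of $U$ satisfies
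\[
\abs{\log\frac{p_U(w)}{g(w)}}\le C\frac{L(w)^{3/2}}{\sqrt T}\le\frac{L(w)}8,
\]
and $P(U\notin D)\le Ce^{-cT}$.
\end{lem}
\begin{proof}
The constant $c_0$ will be decreased finitely many times. The constants $c,C$ in Steps 1--4 do not depend on it. Fix $w\in D$ and put
\[
L=L(w),\qquad\eta=\sqrt{L/T}\in[T^{-1/2},\sqrt{c_0}],\qquad\kappa=1+(1-w)/T.
\]
By \eqref{line}, $|\kappa-1|\le C\eta\le\frac12$.

\emph{Step 1. Reduction to two variables.} By Lemma~\ref{lem eig} and $H\asymp s/\sqrt T$,
\[
Q_\kappa-m+w=\lambda_1\zeta_1^2+\lambda_2\zeta_2^2+s(\alpha_1N+\alpha_2),\qquad\alpha_1=1+O(\eta),\quad\alpha_2=O(T^{-1/2}).
\]
Here $N$ is $\sum_{j\ge3}\lambda_j(\zeta_j^2-1)$ divided by its standard deviation. Lemma~\ref{lem chi} applies to $N$ with $\varepsilon=C/\sqrt T$; let $p$ be its density.

In polar coordinates, $\lambda_1\zeta_1^2+\lambda_2\zeta_2^2=\Lambda V_0$. Here $V_0=\frac12(\zeta_1^2+\zeta_2^2)$ is exponential of mean one, $\Lambda\in[2\lambda_2,2\lambda_1]$, and $\Lambda,V_0,N$ are independent. Since $|\Lambda-1|\le C\eta+Cs/\sqrt T$, we can write
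\[
\Lambda=\alpha_3+s\alpha_4,\qquad\alpha_3=1+O(\eta),\quad\alpha_4=O(T^{-1/2}),
\]
with $\alpha_3,\alpha_4$ measurable functions of $\Lambda$. Consequently
\begin{equation}\label{two var}
Q_\kappa-m+w=sZ'+V',\qquad Z'=\alpha_1N+\alpha_2+\alpha_4V_0,\quad V'=\alpha_3V_0.
\end{equation}
The pair $(Z',V')$ has the density
\[
\gamma'(z,v)=\E\Big[\frac{p(x)\,e^{-v/\alpha_3}}{\alpha_1\alpha_3}\Big],\qquad x=\frac{z-\alpha_2-\alpha_4v/\alpha_3}{\alpha_1},
\]
where the expectation is over $\Lambda$. As $p$ is bounded and continuous, a change of variable gives
\[
q_\kappa(m)=\frac1{s\alpha_1}\,\E\,p\Big(\frac{w-\Lambda V_0-s\alpha_2}{s\alpha_1}\Big)=[\gamma']_w.
\]

\emph{Step 2. Comparison of $\gamma'$ with $\gamma$.} Let $sz+v=w$ and $R=R(z,v)\le aT$, where $a\in(0,1)$ is a small absolute constant. Since $R\ge L$, we have $\eta\le\sqrt{R/T}$. Therefore
\[
|x-z|\le C\Big(\eta|z|+\frac{1+v}{\sqrt T}\Big)\le\frac{CR}{\sqrt T},\qquad|x|\le C\sqrt R\le\frac1{9\varepsilon}.
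\]
Each of $|x^2-z^2|$, $\eta(1+v)$ and $\varepsilon(1+|x|^3)$ is thus $O(R^{3/2}/\sqrt T)$. By Lemma~\ref{lem chi}(a), we can fix $a$ so that
\begin{equation}\label{gamma in}
\abs{\log(\gamma'/\gamma)}\le CR^{3/2}/\sqrt T\le R/8\qquad\text{on }\{sz+v=w,\ R\le aT\}.
\end{equation}

Now let $(z,v)$ be any point of the half-plane, and put $\Psi(y)=\min\{y^2,|y|\sqrt T\}$. From $|z|\le2|x|+C(1+v)/\sqrt T$ we get $\Psi(z)\le C(\Psi(x)+1+v)$. Lemma~\ref{lem chi}(b) then gives $\gamma+\gamma'\le Ce^{-c(\Psi(z)+v)}$. We always have $\Psi(z)\ge|z|-1$. Also $\Psi(z)+v\ge bT-1$ whenever $R\ge bT$ and $0<b\le1$. Hence, for every $b\in(0,1]$,
\begin{equation}\label{gamma out}
\gamma+\gamma'\le Ce^{-cbT}e^{-c(|z|+v)}\qquad\text{on }\{R\ge bT\}.
\end{equation}

\emph{Step 3. Integration along the line.} Parametrize the half-line $sz+v=w$ by $z$. Let $\Pi$ and $\Pi'$ be the measures on it with densities $\gamma/g(w)$ and $\gamma'/g(w)$. Since $R\ge|z|+v$, the bounds \eqref{line} and \eqref{gamma out} give
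\[
\int e^{R/2}\,\dif\Pi\le Ce^{2L}\le e^{CL},\qquad(\Pi+\Pi')(R>aT)\le Ce^{2L-caT}\le T^{-1/2},
\]
if $c_0$ is small and $T$ is large. By \eqref{gamma in} and Lemma~\ref{lem avg},
\begin{equation}\label{q vs g}
\abs{\log\big(q_\kappa(m)/g(w)\big)}\le CL^{3/2}/\sqrt T.
\end{equation}

\emph{Step 4. The density of $U$.} We claim that $M=C/\bar s$ is admissible in Lemma~\ref{lem ratio}. Let $\lambda_j\le\lambda_j'\le2\lambda_j$. By Lemma~\ref{lem chi}(b), the density of $\sum_{j\ge3}\lambda_j'\zeta_j^2$ is at most $C/s$, which settles the case $s\ge1$. If $s<1$, then $H\le C/\sqrt T$, so $\lambda_2\ge\frac14$ by Lemma~\ref{lem eig}. Polar coordinates then show that the density of $\lambda_1'\zeta_1^2+\lambda_2'\zeta_2^2$ is at most $2$. This proves the claim.

By \eqref{q vs g} and \eqref{line}, $\log(M/q_\kappa(m))\le CL$. Lemma~\ref{lem ratio} and $m=T+O(1)$ now give
\[
p_U(w)=\frac{\hat p(\kappa)}T=\frac{T+O(L)}{\kappa T}\,q_\kappa(m)=(1+O(\eta))\,q_\kappa(m).
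\]
Together with \eqref{q vs g}, this proves the first assertion once $c_0$ is small enough. We now fix $c_0$.

\emph{Step 5. The tails of $U$.} The set $D$ is an interval $[w_-,w_+]$, and $L\ge c_0T$ outside its interior. Apply \eqref{event} and \eqref{two var} with $w=w_+$, and then \eqref{gamma out} with $b=c_0$:
\[
P(U\ge w_+)=P(sZ'+V'\ge w_+)\le P\big(R(Z',V')\ge c_0T\big)\le Ce^{-cc_0T}.
\]
The same argument with $w=w_-$ bounds $P(U<w_-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}]
The condition $1\le\ell\le cT$ forces $T$ to be large. After an affine change of variable, we have to compare $P(U\in A)$ with $P(W\in A)\ge e^{-\ell}$. Define
\[
\Pi(B)=\frac{P(W\in A\cap B)}{P(W\in A)},\qquad\Pi'(B)=\frac{P(U\in A\cap B)}{P(W\in A)}.
\]
Since $L(W)\le R(Z,V)$, we have $\E e^{L(W)/2}\le C$. Hence $\int e^{L/2}\dif\Pi\le e^{C\ell}$ and $P(W\notin D)\le Ce^{-c_0T/2}$. By Lemma~\ref{lem local}, there is an absolute $c_1>0$ with
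\[
\Pi(D^c)+\Pi'(D^c)\le Ce^{\ell-c_1T}.
\]
This is at most $T^{-1/2}$ if the constant $c$ in the theorem is small. Lemma~\ref{lem avg}, with $R=L$ and $h(r)=Cr^{3/2}/\sqrt T$, gives \eqref{main ineq}.

For any Borel set, either the set or its complement has probability at least $e^{-1}$ under the law of $\theta_T^*$. So \eqref{main ineq} with $\ell=1$ gives the total variation bound when $T\ge1/c$. For smaller $T>0$ that bound is trivial.
\end{proof}

\section{Proofs of Theorems \ref{thm gauss} and \ref{thm exact} and Proposition \ref{prop sharp}}\label{sec gauss}
In this section $H\in(0,\frac34)$, and Lemma~\ref{lem chi} is applied to the whole quadratic form. Put
\[
\nu_\kappa=\sqrt2\,\norm{\Sigma_\kappa}_2,\qquad N_\kappa=\frac{Q_\kappa-\E Q_\kappa}{\nu_\kappa},\qquad\varepsilon_\kappa=\frac{\norm{\Sigma_\kappa}}{\nu_\kappa},\qquad\beta_\kappa=\frac{\norm{\Sigma_\kappa}_3^3}{\nu_\kappa^3}.
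\]
If $\kappa=1+\sigma_Hz/\sqrt T>0$, then \eqref{event} reads
\begin{equation}\label{F event}
\{F_T\le z\}=\{N_\kappa\ge x\},\qquad x=-z\,\frac s{\nu_\kappa}\,\frac{\E S}T.
\end{equation}

\begin{lem}\label{lem whole}
Let $n$ be large and $\kappa\in[\frac12,2]$. Then
\begin{gather}
\frac{\nu_\kappa}{\kappa s}=1+O\Big(\frac1{\sqrt T}+\frac1n\Big),\qquad\varepsilon_\kappa\le\frac C{\sqrt n},\qquad\beta_\kappa\le C\big(\omega+n^{-3/2}\big),\label{whole}\\
c\,\sigma_HT^{-1/2}\le\omega\le C\big(T^{-1/2}+T^{4H-3}\big)\le Cn^{-1/2}.\label{omega}
\end{gather}
\end{lem}
\begin{proof}
Note that $n\le T$ and $s^2\ge cH^2T\ge cn$. We have $\norm{\kappa\cT+\cP}_2^2=\kappa^2\norm\cT_2^2+O(1+\norm\cT)$. By \eqref{T13}, $(1+\norm\cT)/s^2\le C(T^{-1/2}+n^{-1})$, and by \eqref{decomp}, $\norm\cE_2/s\le CT^{-1/2}$. The estimate for $\nu_\kappa$ now follows from \eqref{T2}. In particular $\nu_\kappa\asymp s$. The other two bounds in \eqref{whole} follow from \eqref{T13}, \eqref{decomp} and the triangle inequality.

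The first inequality in \eqref{omega} is clear for $H\le\frac23$, where $\sigma_H\le C$. For $H>\frac23$ we have $\sqrt T\omega\ge1+\log T$, while $T^{3-4H}\ge n\ge e$ and \eqref{sigma} give $\sigma_H^2\le C\log T$. For the second inequality, the integral in \eqref{n omega} is at most $10$ if $H\le0.65$. Otherwise it is at most $\int_1^Tt^{4H-7/2}\dif t\le10\,T^{4H-5/2}$. The third inequality follows from the definition of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm gauss}]
The hypothesis forces $n$ to be large. Let $R=R(z)=1+z^2/2$ and $D=\{z:R(z)\le c_2n\}=[-z_0,z_0]$, where $c_2$ is a small absolute constant. For $z\in D$ take $\kappa$ and $x$ as in \eqref{F event}, and put
\[
\chi=\omega(1+|z|)+1/n\le C\sqrt{c_2}.
\]
By Lemmas~\ref{lem decomp} and~\ref{lem whole}, each of $\kappa$, $\nu_\kappa/s$ and $\E S/T$ is $1+O(\chi)$. Thus $x=-z(1+O(\chi))$. The density of $N_\kappa$ at $x$ is $\nu_\kappa q_\kappa(m)$. So Lemma~\ref{lem chi}(a), with $\varepsilon=C/\sqrt n$, gives
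\[
\log\frac{\nu_\kappa q_\kappa(m)}{\varphi(z)}=O\big(\chi z^2+(\omega+n^{-3/2})(1+|z|^3)\big)=O\big(\omega R^{3/2}+R/n\big).
\]
By Lemma~\ref{lem chi}(b), $M=C/\nu_\kappa$ is admissible in Lemma~\ref{lem ratio}, and hence $\bar J=O(R)$. The density of $F_T$ at $z$ is therefore
\[
\frac sT\,\hat p(\kappa)=\frac{T+O(R)}{\kappa T}\,s\,q_\kappa(m)=\varphi(z)e^{\psi(z)},\qquad|\psi|\le h(R):=C\big(\omega R^{3/2}+R/n\big).
\]
By \eqref{omega} we can fix $c_2$ so that $h(R)\le R/8$ on $D$.

At $z=\pm z_0$ we have $|x|\ge z_0/2$. So \eqref{F event} and Lemma~\ref{lem chi}(b) give $P(F_T\notin D)\le Ce^{-z_0^2/32}$, and the same bound holds for $Z$. If $\ell\le cn$ with $c$ small, then $e^\ell$ times the sum of these two probabilities is at most $1/n$. Also $\E e^{R(Z)/2}\le C$. We conclude by Lemma~\ref{lem avg} as in the proof of Theorem~\ref{main thm}, with $(Z,F_T)$ in place of $(W,U)$.
\end{proof}

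\begin{proof}[Proof of Theorem~\ref{thm exact}]
If $n$ is large, the upper bound follows from Theorem~\ref{thm gauss} with $\ell=1$ and from \eqref{omega}. Otherwise $\Delta\ge c$ and it is trivial.

For the lower bound write $d=\dK(F_T,Z)$. By \eqref{F event} with $z=0$ and Lemma~\ref{lem chi}(c),
\begin{equation}\label{skew}
d\ge c\beta_1\qquad\text{whenever $\varepsilon_1$ is small}.
\end{equation}

\emph{Step 1. The term $T^{-1/2}$.} Let $H\le\frac23$ and let $H^2T$ be large. Then $n$ is large, so $\varepsilon_1$ is small and $\nu_1\le CH\sqrt T$. Since $\cP\ge0$, \eqref{decomp} and \eqref{T13} give $\norm{\Sigma_1}_3\ge\norm\cT_3-CH\ge cHT^{1/3}$. By \eqref{skew},
\begin{equation}\label{low 1}
d\ge cT^{-1/2}.
\end{equation}
This proves the theorem for $H\in[\frac12,\frac58]$, where $\Delta\asymp T^{-1/2}$.

\emph{Step 2. The case $H\le\frac12$.} Let $Z_s=Z+(1-V)/s$. By Taylor's formula,
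\[
P(Z_s\le1)=\E\,\Phi\Big(1+\frac{V-1}s\Big)=\Phi(1)-\frac{\varphi(1)}{2s^2}+O(s^{-3}).
\]
So $\dK(Z_s,Z)\ge cs^{-2}$ for $s\ge s_0$, an absolute constant. For $s\le s_0$ and $y>0$ we have $P(Z_s\le-y)\ge\frac12e^{-1-s_0y}$, and the right side exceeds $2\Phi(-y)$ for a large absolute $y$. By Theorem~\ref{main thm} it follows that
\[
d\ge c\min\{1,(H^2T)^{-1}\}-CT^{-1/2}.
\]
If $H^2T$ is below the threshold of Step 1, this gives $d\ge c$ for large $T$. Otherwise we combine it with \eqref{low 1}. In both cases $d\ge c\Delta$.

\emph{Step 3. The case $H>\frac58$.} Here $\Delta\asymp T^{4H-3}$, and $n$ need not be large. By \eqref{decomp}, \eqref{T13} and \eqref{T2 low},
\[
\norm{\Sigma_1}\le CT^{2H-1},\qquad cT^{2H-1}\sqrt{\log T}\le\nu_1\le s\big(1-cT^{4H-3}+CT^{-1/2}\big).
\]
For $\kappa\in[\frac12,1]$ we have $\frac12Q_1\le Q_\kappa\le Q_1$ as quadratic forms, so the ordered eigenvalues satisfy the same inequalities. Hence $\nu_\kappa\le\nu_1$, $\beta_\kappa\le8\beta_1$ and $\varepsilon_\kappa\le C/\sqrt{\log T}$. In particular, \eqref{skew} applies.

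Suppose first that $\sigma_H>\sqrt T/2$. We have $\norm\cT_2^2\le2T\int_0^T\rho^2\le CT\log T$, so $\nu_1^2\le CT\log T$. By \eqref{event} and Chebyshev's inequality,
\[
P(F_T\le-1)\le P(\hat\theta_T\le\tfrac12)\le4\nu_1^2/(\E S)^2\le CT^{-1}\log T,
\]
and thus $d\ge c$.

If $\sigma_H\le\sqrt T/2$, use \eqref{F event} with $z=-1$. Then $x\ge1+cT^{4H-3}-CT^{-1/2}$, and Lemma~\ref{lem chi}(c) gives
\[
P(F_T\le-1)\le\Phi(-1)-cT^{4H-3}+CT^{-1/2}+C\beta_1.
\]
With \eqref{skew}, this yields $T^{4H-3}\le C(d+T^{-1/2})$. The term $T^{-1/2}$ is absorbed by \eqref{low 1} if $H\le\frac23$, and by the left side if $H>\frac23$ and $T$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop sharp}]
In this proof the constants may depend on $H$ and $y$. By \eqref{rho asym}, $\rho$ is integrable. Dominated convergence gives
\[
\frac{\norm\cT_3^3}T\to\int_{\Rnum^2}\rho(t)\rho(u)\rho(t+u)\,\dif t\,\dif u=\frac1{2\pi}\int_\Rnum f^3=\frac2\pi\sin^3(\pi H)\Gamma(2-3H)\Gamma(1+3H).
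\]
Use \eqref{F event} with $z=-yT^{1/6}$, so that $\kappa=1-\sigma_HyT^{-1/3}$. By \eqref{whole}, $x=|z|\kappa^{-1}(1+O(T^{-1/2}))$, and by \eqref{decomp}, $\norm{\Sigma_\kappa}_3=\kappa\norm\cT_3+O(1)$. Therefore
\[
\tfrac12(x^2-z^2)\to\sigma_Hy^3,\qquad\tfrac43\beta_\kappa x^3\to(b_H+\sigma_H)y^3.
\]
Apply Lemma~\ref{lem chi} to $N_\kappa$ with $\varepsilon=C/\sqrt T$. By part (a), its density is $(1+o(1))\varphi(u)e^{4\beta_\kappa x^3/3}$ uniformly for $u\in[x,x+1]$, and at most $C\varphi(u)$ on $[x+1,3x]$. By part (b), $P(N_\kappa\ge3x)\le Ce^{-9x^2/8}$. Hence
\[
P(F_T\le z)=P(N_\kappa\ge x)\sim\Phi(-x)\,e^{4\beta_\kappa x^3/3}\sim\Phi(z)\,e^{b_Hy^3}.
\]
By \eqref{FT}, $\sigma_H/\sin(\pi H)$ extends to a positive analytic function on a neighbourhood of $[0,\frac12]$. So $b_H$ is analytic there. Since $b_{1/2}=-1/\sqrt2\ne0$, it has finitely many zeros in $[0,\frac12]$.
\end{proof}

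\begin{thebibliography}{99}
\bibitem{BCS} Bercu, B., L. Coutin, and N. Savy. 2011. Sharp large deviations for the fractional Ornstein-Uhlenbeck process. \emph{Theory Probab. Appl.} 55:575--610.
\bibitem{BGR} Bercu, B., F. Gamboa, and A. Rouault. 1997. Large deviations for quadratic forms of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 71:75--90.
\bibitem{BMNZ} Borovkov, K., Y. Mishura, A. Novikov, and M. Zhitlukhin. 2017. Bounds for expected maxima of Gaussian processes and their discrete approximations. \emph{Stochastics} 89:21--37.
\bibitem{CG} Chen, Y., and X. Gu. 2022. An improved Berry-Ess\'een bound of least squares estimation for fractional Ornstein-Uhlenbeck processes. arXiv:2210.00420.
\bibitem{CKL} Chen, Y., N. Kuang, and Y. Li. 2018. Berry-Ess\'een bound for the parameter estimation of fractional Ornstein-Uhlenbeck processes. arXiv:1806.01487.
\bibitem{CLi} Chen, Y., and Y. Li. 2018. Berry-Ess\'een bound for the parameter estimation of fractional Ornstein-Uhlenbeck processes with the Hurst parameter $H\in(0,\frac12)$. arXiv:1810.02177.
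\bibitem{CKM} Cheridito, P., H. Kawaguchi, and M. Maejima. 2003. Fractional Ornstein-Uhlenbeck processes. \emph{Electron. J. Probab.} 8, no.~3.
\bibitem{Da} Daniels, H. E. 1954. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25:631--650.
\bibitem{Es} Es-Sebaiy, K. 2013. Berry-Ess\'een bounds for the least squares estimator for discretely observed fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 83:2372--2385.
\bibitem{EC} Es-Sebaiy, K., and Y. Chen. 2026. New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.
\bibitem{FP} Florens-Landais, D., and H. Pham. 1999. Large deviations in estimation of an Ornstein-Uhlenbeck model. \emph{J. Appl. Probab.} 36:60--77.
\bibitem{GJR} Gatheral, J., T. Jaisson, and M. Rosenbaum. 2018. Volatility is rough. \emph{Quant. Finance} 18:933--949.
\bibitem{Ge} Geary, R. C. 1944. Extension of a theorem by Harald Cram\'er on the frequency distribution of the quotient of two variables. \emph{J. Roy. Statist. Soc.} 107:56--57.
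\bibitem{HN} Hu, Y., and D. Nualart. 2010. Parameter estimation for fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 80:1030--1038.
\bibitem{HNZ} Hu, Y., D. Nualart, and H. Zhou. 2019. Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter. \emph{Stat. Inference Stoch. Process.} 22:111--142.
\bibitem{JLW} Jiang, H., J. Liu, and S. Wang. 2019. Self-normalized asymptotic properties for the parameter estimation in fractional Ornstein-Uhlenbeck process. \emph{Stoch. Dyn.} 19:1950018.
\bibitem{KPa} Kim, Y. T., and H. S. Park. 2017a. Optimal Berry-Esseen bound for an estimator of parameter in the Ornstein-Uhlenbeck process. \emph{J. Korean Statist. Soc.} 46:413--425.
\bibitem{KPb} Kim, Y. T., and H. S. Park. 2017b. Optimal Berry-Esseen bound for statistical estimations and its application to SPDE. \emph{J. Multivariate Anal.} 155:284--304.
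\bibitem{KL} Kleptsyna, M., and A. Le Breton. 2002. Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5:229--248.
\bibitem{Ri} Richter, W. 1957. Local limit theorems for large deviations. \emph{Theory Probab. Appl.} 2:206--220.
\bibitem{TY} Tudor, C. A., and N. Yoshida. 2024. Asymptotic expansion of the drift estimator for the fractional Ornstein-Uhlenbeck process. arXiv:2403.00967.
\end{thebibliography}

\end{document}
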